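# One Cluster at a Time: A Simple Proof of the User Clustering Bound for Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated learning, a server may keep $q$ models and let each of $p$ clients use the one that suits it best. Mansour, Mohri, Ro and Suresh (2020) proved a generalization bound for this scheme by a concentration argument over tuples of models and assignments of clients. We show that this argument can be dropped. We apply the textbook bound for one model to each group of clients and add the results by the Cauchy–Schwarz inequality. This gives the theorem with its stated constants, along with a guarantee for each individual cluster. The proof also handles a point that the original passes over: the pooled data of a cluster are not an i.i.d. sample.

## 1 Introduction

Consider a dictation service whose users speak in several accents. One model serves some of them poorly, and no single user has enough recordings to train a model alone. The service can instead train a few models and let each user pick the best one. The same data then determine both the models and the groups of users who share them, and a generalization bound must account for both choices.

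Mansour et al. (2020) call this scheme *hypothesis-based clustering*. Their Theorem 1 bounds its generalization error by the average Rademacher complexity of the clusters, plus a term that depends on the sample sizes only through the average number of samples per client. We take this to be their main theorem and give a simpler proof of it. Their results on data and model interpolation are logically separate, and we do not treat them.

Closely related objectives have been analyzed via the convergence of alternating minimization (Ghosh et al., 2020), the complexity of a pointwise minimum of losses (Ghosh et al., 2022), and per-client VC bounds (Guo et al., 2026). We know of no proof of the theorem other than the original. Appendix A discusses earlier work and credits the ideas we use.

## 2 Preliminaries

We first fix the notation and then recall the one textbook result on which the proof rests.

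### 2.1 Notation

Let $\mathcal H$ be a hypothesis class and $\ell$ a loss with values in $[0,1]$. For $z=(x,y)$, write $\ell_h(z)=\ell(h(x),y)$ and $\mathcal L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}[\ell_h(z)]$. As usual, all suprema are assumed measurable. The discrepancy between two distributions is
$$
\operatorname{disc}(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}\,|\mathcal L_{\mathcal D}(h)-\mathcal L_{\mathcal D'}(h)|.
$$
The Rademacher complexity is
$$
\mathfrak R_{\mathcal D,n}(\mathcal H)=\mathbb E\left[\sup_{h\in\mathcal H}\frac 2n\sum_{t=1}^n\sigma_t\,\ell_h(z_t)\right], \tag{1}
$$
where the $z_t$ are i.i.d. from $\mathcal D$ and the $\sigma_t$ are independent uniform signs.

Mansour et al. leave the normalization implicit. For $\pm1$-valued classifiers and the zero-one loss, (1) is the usual Rademacher complexity of $\mathcal H$. With any constant smaller than $2$ in (1), their theorem is false even for one client (Appendix B.2).

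Client $k\in[p]$ holds $m_k\ge1$ samples from $\mathcal D_k$, with empirical distribution $\widehat{\mathcal D}_k$. All $m=\sum_k m_k$ samples are independent. A *group* is a nonempty set $C\subseteq[p]$. For a group $C$, let
$$
m_C=\sum_{k\in C}m_k,\qquad
\mathcal D_C=\sum_{k\in C}\frac{m_k}{m_C}\mathcal D_k,\qquad
\widehat{\mathcal D}_C=\sum_{k\in C}\frac{m_k}{m_C}\widehat{\mathcal D}_k,\qquad
\mathfrak R_C=\mathfrak R_{\mathcal D_C,m_C}(\mathcal H).
$$

### 2.2 Single model

Let $\widetilde{\mathcal D}$ be the empirical distribution of $n$ i.i.d. samples from $\mathcal D$. The standard Rademacher bound (Mohri et al., 2018, Theorem 3.3), applied to $\ell$ and to $1-\ell$, states that for every $\epsilon>0$,
$$
\Pr\left[\operatorname{disc}(\mathcal D,\widetilde{\mathcal D})>\mathfrak R_{\mathcal D,n}(\mathcal H)+\epsilon\right]\le 2e^{-2n\epsilon^2}. \tag{2}
$$
Its one-sided form for a single function is Hoeffding's inequality. In particular, a binomial variable $N$ with $n$ trials satisfies
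$$
\Pr\big[\mathbb E[N]-N>n\epsilon\big]\le e^{-2n\epsilon^2}. \tag{3}
$$
Neither statement involves clients or clusters. Appendix B.1 recalls their proof.

## 3 Our contributions

The original proof fixes one of the $q^p$ assignments of clients to models and forms a supremum over $q$-tuples of hypotheses. It applies McDiarmid's inequality to that supremum and takes a union bound over assignments. It then splits the expectation by cluster and symmetrizes each part. We replace this analysis with a reduction to (2) and (3), which has three benefits.

- **No probabilistic analysis of the clustered objective.** Tuples, assignments and minima occur only in the final deterministic step. We verify no bounded-difference condition and estimate no expected supremum. The union bound is one use of the binomial theorem.
- **A complete treatment of pooled data.** A group has exactly $m_k$ points from client $k$, so its data are not i.i.d. from $\mathcal D_C$. The last inequality of the original proof can fail for this reason (Appendix B.2). It is valid if the Rademacher complexity is redefined using these fixed counts. Our proof covers both definitions.
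- **A guarantee for every cluster.** The theorem controls an average over clusters. We control each cluster separately on the way to it.

The original argument is itself elementary, and McDiarmid's inequality and symmetrization remain inside the textbook bound. The simplification is that they need not be carried out again for clustering.

## 4 User clustering

### 4.1 Hypothesis-based clustering

When every client uses the best of the models $\mathbf h=(h_1,\ldots,h_q)$, the true and empirical losses are
$$
\Phi(\mathbf h)=\sum_{k=1}^p\frac{m_k}{m}\min_{i\in[q]}\mathcal L_{\mathcal D_k}(h_i),
\qquad
\widehat\Phi(\mathbf h)=\sum_{k=1}^p\frac{m_k}{m}\min_{i\in[q]}\mathcal L_{\widehat{\mathcal D}_k}(h_i).
$$
The clients that use the same model form a cluster. There are at most $r=\min(p,q)$ nonempty clusters, and empty clusters are omitted from all sums.

### 4.2 Generalization bounds

We prove the following result of Mansour et al. (2020).

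**Theorem 1 (Appendix C.3).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{\mathbf h\in\mathcal H^q}\big|\Phi(\mathbf h)-\widehat\Phi(\mathbf h)\big|
\le 2\sqrt{\frac{p\log\frac{2q}{\delta}}{m}}
+\max_{C_1,\ldots,C_q}\sum_{i=1}^q\frac{m_{C_i}}{m}\,\mathfrak R_{C_i},
$$
*where the maximum is over partitions of $[p]$ into $q$ possibly empty clusters.*

The starting point is that (2) survives the pooling of clients, at the cost of a factor of two per client in the failure probability and a doubling of $\epsilon$.

**Lemma 2 (Appendix C.1).** *For every group $C$ and every $\epsilon>0$,*
$$
\Pr\left[\operatorname{disc}(\mathcal D_C,\widehat{\mathcal D}_C)>\mathfrak R_C+2\epsilon\right]\le 2^{|C|}e^{-2m_C\epsilon^2}.
$$

A union bound extends this to all groups at once.

**Corollary 3 (Appendix C.2).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, every group $C$ satisfies*
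$$
\operatorname{disc}(\mathcal D_C,\widehat{\mathcal D}_C)\le\mathfrak R_C+2\epsilon_C,
\qquad\text{where}\quad
\epsilon_C=\sqrt{\frac{(|C|+p/r)\log\frac{2r}{\delta}}{2m_C}}.
$$

One can read $|C|+p/r$ as a price: one unit for each member of the group, and a fee of $p/r$ for opening it. Any clustering pays at most $p$ for its members and at most $p$ in fees. This accounts for the first term of Theorem 1. Since the corollary covers all groups, it applies to each cluster returned by any algorithm.

## 5 Conclusion

We derived the generalization bound for hypothesis-based clustering from the bound for a single model. With high probability all groups of clients generalize simultaneously, and the theorem is a deterministic consequence of this event.

## Appendix A. Related works

### A.1 Clustering in federated learning

The closest work is Mansour et al. (2020). Besides the theorem, we owe to them the deterministic step of replacing the minima by an assignment and collecting terms by cluster, which appears below as (4).

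Ghosh et al. (2020) independently proposed a similar algorithm and proved convergence rates under good initialization. Ghosh et al. (2022) bounded the Rademacher complexity when the best model is chosen for each sample point instead of each client. Guo et al. (2026) applied a VC bound to each client separately. Their estimate is in terms of the per-client sample size, so it does not capture the gain from pooling in Theorem 1.

### A.2 Learning from several sources

Crammer et al. (2008) studied generalization bounds for a model trained on the pooled data of selected sources. Zhang et al. (2023) compared fixed-count and mixture Rademacher complexities up to a constant factor. Theorem 1 leaves no room for such a factor.

The devices in our proof are known. Union bounds with unequal confidence levels are familiar from Occam's razor and structural risk minimization (Blumer et al., 1987; Shawe-Taylor et al., 1998). Reading samples from a list prepared for each source is standard in bandit theory (Lattimore and Szepesvári, 2020). The union bound over $2^{|C|}-2$ subsets in Lemma 2 is the argument of Weissman et al. (2003) for a form of the Bretagnolle–Huber–Carol inequality. Our contribution is the reduction that combines them.

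## Appendix B. Single model

### B.1 Proof of the standard bound

For completeness, we recall the textbook proof, which needs only independence. Let $z_1,\ldots,z_n$ be independent, let $z'_1,\ldots,z'_n$ be an independent copy, and set
$$
Z=\sup_h\frac1n\sum_t\big(\mathbb E[\ell_h(z_t)]-\ell_h(z_t)\big).
$$
Jensen's inequality and the symmetry between $z_t$ and $z'_t$ give
$$
\mathbb E[Z]\le\mathbb E\sup_h\frac1n\sum_t\sigma_t\big(\ell_h(z'_t)-\ell_h(z_t)\big)
\le\mathbb E\sup_h\frac2n\sum_t\sigma_t\ell_h(z_t).
$$
Each $z_t$ affects $Z$ by at most $1/n$, so $\Pr[Z>\mathbb E[Z]+\epsilon]\le e^{-2n\epsilon^2}$ by the inequality of McDiarmid (1989). The opposite deviation is handled in the same way, which proves (2). For a single function $\mathbb E[Z]=0$, which proves (3).

### B.2 Example on the definition of Rademacher complexity

**Example 1.** Let $\mathcal D_k$ be uniform on $[k-1,k)$ with label always $0$, and let $m_k=n$ for all $k$. For each set $F$ with at most $n$ points in each interval, let $\mathcal H$ contain the classifier that predicts $0$ on $F$ and $1$ elsewhere. Use the zero-one loss and take $C=[p]$. Every hypothesis has true loss $1$, and one of them fits the data. Hence
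$$
\sup_h\big(\mathcal L_{\mathcal D_C}(h)-\mathcal L_{\widehat{\mathcal D}_C}(h)\big)=1.
$$
In (1), the best $F$ consists of as many negatively signed points as it can hold. Thus $\mathfrak R_C=\frac2n\,\mathbb E[\min(n,M)]$, where $M$ is binomial with parameters $pn$ and $\frac1{2p}$.

For $p=1$, this gives $\mathfrak R_C=1$. Letting $n\to\infty$ with $q=1$ shows that Theorem 1 fails if the constant $2$ in (1) is lowered.

For $p=2$ and $n=1$, it gives $\mathfrak R_C=2\big(1-(3/4)^2\big)=7/8$. So the expected deviation of a pooled sample can exceed the Rademacher complexity of its mixture. The last inequality in the original proof asserts that it cannot.

## Appendix C. Supplementary material for clustering

### C.1 Proof of Lemma 2

Let $n=m_C$. Independently of the data, make $n$ independent calls to clients in $C$, choosing client $k$ with probability $m_k/n$ each time. A called client supplies its next unused sample, or a fresh draw from $\mathcal D_k$ if it has none left. Given the calls, the supplied points are independent, each with the distribution of the client called. Unconditionally, they are therefore i.i.d. from $\mathcal D_C$. Let $\widetilde{\mathcal D}$ be their empirical distribution.

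If client $k$ is called $N_k$ times, the number of samples left unused is
$$
U=\sum_{k\in C}\max(m_k-N_k,0)=\max_{A\subseteq C}\sum_{k\in A}(m_k-N_k).
$$
The new sample is thus the pooled sample with $U$ points replaced. Since the loss lies in $[0,1]$,
$$
\operatorname{disc}(\mathcal D_C,\widehat{\mathcal D}_C)\le\operatorname{disc}(\mathcal D_C,\widetilde{\mathcal D})+\frac Un .
$$
By (2), the first term exceeds $\mathfrak R_C+\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. For the second, $\sum_{k\in A}N_k$ is binomial with $n$ trials and mean $\sum_{k\in A}m_k$, and the sets $A=\emptyset$ and $A=C$ contribute zero. By (3), $U/n$ exceeds $\epsilon$ with probability at most $(2^{|C|}-2)e^{-2n\epsilon^2}$. Adding the two probabilities proves the lemma. $\blacksquare$

If $\mathfrak R_C$ is instead defined with exactly $m_k$ points from each client, the lemma follows at once from Appendix B.1. In that case the next two subsections are the whole proof.

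### C.2 Proof of Corollary 3

By Lemma 2 and the binomial theorem, the probability that some group violates the bound is at most
$$
\sum_{C\subseteq[p]}2^{|C|}\left(\frac{\delta}{2r}\right)^{|C|+p/r}
=\left(\delta\cdot\frac{(1+\delta/r)^r}{2r}\right)^{p/r}
\le\delta .
$$
The inequality uses $p/r\ge1$ and $(1+1/r)^r\le 2r$. The latter is an equality for $r=1$ and follows from $e<4$ for $r\ge2$. $\blacksquare$

### C.3 Proof of Theorem 1

Suppose the event of Corollary 3 holds, and let $\mathbf h\in\mathcal H^q$. Assign the clients to models so as to attain the smaller of $\Phi(\mathbf h)$ and $\widehat\Phi(\mathbf h)$, and let $C_i$ be the set of clients assigned to $h_i$. The same assignment gives an upper bound on the larger of the two. Hence
$$
\big|\Phi(\mathbf h)-\widehat\Phi(\mathbf h)\big|
\le\sum_i\frac{m_{C_i}}m\,\Big|\mathcal L_{\mathcal D_{C_i}}(h_i)-\mathcal L_{\widehat{\mathcal D}_{C_i}}(h_i)\Big|
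\le\sum_i\frac{m_{C_i}}m\big(\mathfrak R_{C_i}+2\epsilon_{C_i}\big). \tag{4}
$$
At most $r$ clusters are nonempty, so $\sum_i(|C_i|+p/r)\le 2p$. By the Cauchy–Schwarz inequality,
$$
\sum_i\frac{m_{C_i}}m\,\epsilon_{C_i}
\le\sqrt{\sum_i\frac{m_{C_i}}m\,\epsilon_{C_i}^2}
\le\sqrt{\frac{p\log\frac{2r}\delta}{m}} .
$$
Substituting this into (4) and using $r\le q$ proves the theorem. $\blacksquare$
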